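# When Does Walk-Stitching Help? Monotonicity and Sharp Rates for Graph Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Refined graph random features (GRFs++) estimate a graph node kernel by multiplying $2l$ independent random-walk matrices. Their main guarantee states that the mean squared error (MSE) does not increase along the degrees $l=1,2,4,\dots$. We show that this statement is false in general: for the diffusion kernel on a normalized star with $N$ nodes, the MSE is $\Theta(N^l)$. We replace it with two results that have stronger conclusions. First, beyond an explicit threshold, the MSE of GRFs++ decreases strictly at every integer degree, at rate $1/l$ and with an exact leading constant. Second, we give a *layered* stitching rule with the same sampling cost for which $l\cdot\mathrm{MSE}$ is non-increasing from $l=1$ on, for every graph, kernel and termination law for which regular features have finite variance. At equal budget, its MSE is never larger than that of regular GRFs and can be exponentially smaller.

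## 1 Introduction & Related Work

Many kernels on the nodes of a graph, including the diffusion and regularized Laplacian kernels, are power series in the weighted adjacency matrix. Graph random features (GRFs) (Choromanski, 2023; Reid et al., 2024a) approximate such a kernel without bias by a product of two sparse matrices, each built from $m$ random walks per node. GRFs++ (Choromanski et al., 2026) multiply $2l$ such matrices, which stitches short walks into long ones. Theorem 3.3 of that paper asserts that, under standard termination,

$$\mathrm{MSE}_{1,m}\ \ge\ \mathrm{MSE}_{2,m}\ \ge\ \mathrm{MSE}_{4,m}\ \ge\ \cdots. \tag{1}$$

To our knowledge, this is the only published theorem comparing degrees. It gives no rate, covers only powers of two, and compares estimators of unequal cost.

We first show that (1) fails in general. We then determine the behaviour of GRFs++ above an explicit degree. Finally, we change the stitching rule and obtain estimators whose errors satisfy

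$$\mathrm{MSE}_{1,m}=\widetilde{\mathrm{MSE}}_{1,m}\ \ge\ 2\,\widetilde{\mathrm{MSE}}_{2,m}\ \ge\ 3\,\widetilde{\mathrm{MSE}}_{3,m}\ \ge\cdots,\qquad \widetilde{\mathrm{MSE}}_{l,m}\le \mathrm{MSE}_{1,lm}. \tag{2}$$

For regular GRFs, Reid et al. (2025) prove entrywise concentration, and Reid et al. (2023; 2024b) reduce variance by coupling the walks. For general random matrix products, Huang et al. (2022, Theorem 5.1) give a bound that here has the form $(e^v-1)N\|\mathbf K\|^2$, where $v$ involves expected squared spectral norms. Our Theorem 3.3(a) has the same shape, but with $\|\mathbf K\|_F^2$ and a parameter read off from the edge weights. Its proof applies Hölder's inequality to a perturbation expansion, a standard device for Gibbs semigroups.

The layered rule builds on three known ideas. Products of independent matrix estimates are used for power series by Adams et al. (2018). Averaging over all recombinations of independent samples underlies Tensor Monte Carlo (Aitchison, 2019) and product-form estimators (Kuntz et al., 2022). The variance inequality for leave-one-out averages is due to Hoeffding (1948). We combine these with random walk lengths so that (2) holds exactly.

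The plan is as follows.

1. Sec. 2 fixes notation and defines layered GRFs.
2. Sec. 3 states the counterexample and the two positive results.
3. Sec. 4 proves an exponential gain over regular GRFs at equal budget.
4. Sec. 5 concludes. All proofs are in the Appendix.

## 2 Layered GRFs

### 2.1 Preliminaries: regular GRFs and GRFs++

Take an undirected graph on $N$ nodes, none isolated, with symmetric nonnegative weight matrix $\mathbf W$. Node $a$ has $d_a$ neighbours. The kernel is $\mathbf K=g(\mathbf W)$, where $g(x)=\sum_k\alpha_kx^k$ is normalized so that $\alpha_0=1$. We write $\|\cdot\|$ for the spectral or Euclidean norm.

A walk $a=v_0,v_1,\dots$ moves to uniformly chosen neighbours. It has an independent finite length $X$, and we set $\tau(k)=\mathbb P(X\ge k)$. *Standard termination* means $\tau(k)=q^k$, where $q=1-p$ and $p\in(0,1)$ is the halting probability.

Start one independent walk from each node, and let $\mathbf Z_k$ be the matrix whose row $a$ is

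$$\frac{\mathbb 1[X\ge k]}{\tau(k)}\Big(\prod_{j<k}d_{v_j}\mathbf W(v_j,v_{j+1})\Big)\,e_{v_k}^\top .$$

Then $\mathbb E\mathbf Z_k=\mathbf W^k$. A *feature matrix* with modulation function $f$ is the average of $m$ independent copies of $\sum_kf(k)\mathbf Z_k$. We always assume that $\sum_k|f(k)|\,\|\mathbf W\|^k<\infty$ and that $\tau(k)>0$ whenever $f(k)\ne0$.

GRFs++ of degree $l$ take $f$ to be the coefficient sequence of $g^{1/(2l)}$. They draw $2l$ independent feature matrices and return

$$\widehat{\mathbf K}^{(l,m)}=\boldsymbol\Phi_1\boldsymbol\Phi_2^\top\cdots\boldsymbol\Phi_{2l-1}\boldsymbol\Phi_{2l}^\top .$$

This estimator is unbiased, and $l=1$ gives regular GRFs. We put $\mathrm{MSE}_{l,m}=\mathbb E\|\widehat{\mathbf K}^{(l,m)}-\mathbf K\|_F^2$.

### 2.2 From GRFs++ to layered GRFs

The layered rule stitches after every step and keeps the direction of travel. It uses the modulation function of regular GRFs, namely the coefficients $f$ of $g^{1/2}$.

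A *one-step matrix* has independent rows, with row $a$ equal to $d_a\mathbf W(a,b)e_b^\top$ for a uniform neighbour $b$ of $a$. A *strand* consists of a length $X$ and a sequence of $X$ independent one-step matrices.

**Algorithm 1 (layered GRFs of degree $l$).**

1. Draw $l$ independent strands. Let $n_k$ be the number of them with length at least $k$, and let $\bar{\mathbf S}_k$ be the average of the $k$-th matrices of those $n_k$ strands.
2. Set
$$\mathbf Y_l=\sum_{k\ge0:\ n_k\ge1}\frac{f(k)\,n_k}{l\,\tau(k)}\ \bar{\mathbf S}_1\cdots\bar{\mathbf S}_k .$$
3. Let $\mathbf F_1,\mathbf F_2$ be independent averages of $m$ independent copies of $\mathbf Y_l$. Return $\widetilde{\mathbf K}^{(l,m)}=\mathbf F_1\mathbf F_2^\top$.

We write $\widetilde{\mathrm{MSE}}_{l,m}$ for the MSE of this estimator.

**Lemma 2.1 (Unbiasedness and base case).** *We have $\mathbb E\widetilde{\mathbf K}^{(l,m)}=\mathbf K$. Each entry of $\widetilde{\mathbf K}^{(1,m)}$ has the same law as the corresponding entry of $\widehat{\mathbf K}^{(1,m)}$.*

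**Cost.** Algorithm 1 samples $2lmN\,\mathbb EX$ edges on average, exactly as GRFs++ of degree $l$ do. Given the lengths, all edges can be drawn in parallel. The matrix $\mathbf Y_l$ need not be formed: Horner's rule applies it, or its transpose, to a vector in time linear in $N$ plus the number of its sampled edges.

## 3 Theoretical analysis

We begin with a formula for the error of GRFs++ at every degree. Choromanski et al. (2026, Lemma 3.2) give the case $l=2$.

**Lemma 3.1 (MSE for all degrees).** *Let $\boldsymbol\Phi$ be a feature matrix for degree $l$, with finite second moments. Put $\mathcal T(\mathbf A)=\mathbb E[\boldsymbol\Phi\mathbf A\boldsymbol\Phi^\top]$ and $\mathcal T'(\mathbf A)=\mathbb E[\boldsymbol\Phi^\top\mathbf A\boldsymbol\Phi]$. Then*

$$\mathrm{MSE}_{l,m}=\operatorname{tr}\big[(\mathcal T\mathcal T')^l(\mathbf I)\big]-\|\mathbf K\|_F^2 .$$

### 3.1 Stitching can hurt

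**Theorem 3.2.** *Take the star with $d$ leaves and its normalized adjacency matrix, so that every edge has weight $d^{-1/2}$. Let $\mathbf K=\exp(\lambda\mathbf W)$ with $\lambda>0$, and use standard termination. For all $l,m\ge1$,*

$$\Big(\frac{\lambda^4d}{16\,l^4m^2q^2}\Big)^l-\cosh^2\lambda\ \le\ \mathrm{MSE}_{l,m}\ \le\ 2e^{2\lambda/\sqrt q}\,(4d)^l .$$

*Hence $\mathrm{MSE}_{l,m}=\Theta(d^l)$ as $d\to\infty$ with $\lambda,p,l,m$ fixed. Each inequality in (1) fails for all large $d$.*

The cause is the centre of the star. Its diagonal entry in $\boldsymbol\Phi_1\boldsymbol\Phi_2^\top$ has variance of order $d$, and GRFs++ multiply $l$ independent copies of that entry.

### 3.2 The sharp rate for GRFs++

Let $\mathbf B(a,b)=d_a\mathbf W(a,b)^2$, and let $\beta^2$ be the largest row or column sum of $\mathbf B$. Write $u=\log g=\sum_{k\ge1}c_kx^k$, and let $c^{(r)}_k$ be the coefficient of $x^k$ in $u^r/r!$. Define

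$$\sigma=\sup_{r\ge1}\Big(\sum_k|c_k^{(r)}|\,\beta^k\,\tau(k)^{-1/2}\Big)^{1/r}.$$

Under standard termination, $\sigma=\sum_k|c_k|(\beta/\sqrt q)^k$. For the diffusion kernel this equals $\lambda\beta/\sqrt q$.

When $\sigma<\infty$, put $\mathbf U=u(\mathbf W)$, so that $\mathbf K=e^{\mathbf U}$, and define

$$\boldsymbol\Psi_r=\sum_kc_k^{(r)}\mathbf Z_k,\qquad V=\int_0^1\mathbb E\big\|\mathbf K^s(\boldsymbol\Psi_1-\mathbf U)\mathbf K^{1-s}\big\|_F^2\,ds .$$

**Theorem 3.3.** *Take any graph, kernel and termination law with $0<\sigma<\infty$, and any $m\ge1$.*

*(a) For every integer $l\ge2\sigma$,*
$$\mathrm{MSE}_{l,m}\le\big(e^{3\sigma^2/(2lm)}-1\big)\,\|\mathbf K\|_F^2 .$$

*(b) Suppose $V>0$, which holds whenever $\tau(1)<1$ and $\mathbf K\ne\mathbf I$. Set*
$$\chi=3\sigma^2\|\mathbf K\|_F^2/V,\qquad l_0=40\chi\,(\sigma+\sigma^2/m).$$
*For every $\varepsilon\in(0,1)$ and all integers $l'>l\ge l_0/\varepsilon$,*
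$$\big|2lm\,\mathrm{MSE}_{l,m}-V\big|\le\frac{\varepsilon V}2,\qquad\Big(\frac l{l'}\Big)^{1+\varepsilon}\le\frac{\mathrm{MSE}_{l',m}}{\mathrm{MSE}_{l,m}}\le\Big(\frac l{l'}\Big)^{1-\varepsilon}.$$
*In particular, the MSE is strictly decreasing over all integers $l>l_0$.*

*(c) Under standard termination, if all $c_k\ge0$, then (b) also holds with $\chi=700(1+\sigma^2)/p$.*

The sign condition in (c) holds for $\exp(\lambda\mathbf W)$, $\exp(\lambda\mathbf W^2)$, $(\mathbf I-\mathbf W)^{-\lambda}$ and $(\mathbf I-\mathbf W^2)^{-\lambda}$ with $\lambda>0$. The threshold then depends on the graph only through $\sigma$. If $\sigma$ is at most a small absolute constant times $p$, then $l_0<1$, so (1) holds strictly and extends to all degrees.

**Remark.** A threshold that grows polynomially in $\sigma$ is unavoidable. On the star, $\sigma=\lambda\sqrt{d/q}$. Theorem 3.2 gives an error of $\exp(\Omega(d^{1/4}))$ at a degree of order $d^{1/4}$, and an error of $O((4d)^l)$ at degree $l$. So any degree from which the error is non-increasing is $\Omega(\sqrt\sigma/\log\sigma)$.

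### 3.3 Layered stitching never hurts

For layered GRFs no threshold is needed.

**Theorem 3.4.** *Take any graph, kernel and termination law for which the features of regular GRFs have finite variance.*

*(a) If $l'\ge l$ and $l'm'\ge lm$, then for all nodes $a,b$,*
$$l'm'\,\operatorname{Var}\widetilde{\mathbf K}^{(l',m')}(a,b)\ \le\ lm\,\operatorname{Var}\widetilde{\mathbf K}^{(l,m)}(a,b).$$
*In particular, (2) holds.*

*(b) For every convex function $\psi$ on matrices and all $l,m\ge1$,*
$$\mathbb E\,\psi\big(\widetilde{\mathbf K}^{(l+1,m)}\big)\le\mathbb E\,\psi\big(\widetilde{\mathbf K}^{(l,m)}\big).$$

The case $l'm'=lm$ says that, at a fixed budget, trading walkers for degree never increases the variance of any entry. Part (b) shows that the expected error is monotone in $l$ in every matrix norm. The rows of $\mathbf Y_l$ are dependent, so the comparison with regular GRFs concerns individual entries and the MSE only.

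## 4 Case study: an exponential gain at equal budget

Let $n=lm\,\mathbb EX$, so that each method samples $2n$ edges per node on average. The *relative MSE* is the MSE divided by $\|\mathbf K\|_F^2$.

**Proposition 4.1.** *Take the 4-cycle with alternating weights $3/4$ and $1/4$, and let $\mathbf K=\exp(\lambda\mathbf W)$ with $\lambda$ sufficiently large.*

1. *Regular GRFs have relative MSE at least $e^{\lambda/10}/n$, for every $m$ and every termination law.*
2. *GRFs++ with $p=1/2$, $m=1$ and $l\ge4\lambda^2$ have relative MSE $O(\lambda^2/n)$.*
3. *Let $L=\lceil\lambda\rceil$. Layered GRFs with $\tau(k)=\min(1,2^{L-k})$, $m=1$ and $l\ge2L$ have relative MSE $O(\lambda^2/n)$.*

## 5 Conclusion

Raising the degree of GRFs++ can increase the error by an arbitrarily large factor. Above an explicit threshold it decreases the error at every step, and the MSE is asymptotic to $V/(2lm)$. Layered stitching removes the threshold and is monotone even at a fixed budget.

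We have not found the optimal threshold for GRFs++. In the setting of Theorem 3.3(c), with $p$ and $m$ fixed, the worst case lies between $\Omega(\sqrt\sigma/\log\sigma)$ and $O(\sigma^4)$ as $\sigma\to\infty$. Our constants are not optimized, and we report no experiments.

## A Appendix

### A.1 Proof of Lemma 2.1

Given the lengths, the matrices $\bar{\mathbf S}_k$ are independent and nonnegative, with mean $\mathbf W$. Also $\mathbb En_k=l\tau(k)$. Fubini's theorem gives $\mathbb E\mathbf Y_l=\mathbf H$, where $\mathbf H=\sum_kf(k)\mathbf W^k$. Therefore $\mathbb E\widetilde{\mathbf K}^{(l,m)}=\mathbf H\mathbf H^\top=\mathbf K$.

For $l=1$, row $a$ of $\bar{\mathbf S}_1\cdots\bar{\mathbf S}_k$ follows a walk from $a$ that uses a fresh matrix at each step. So row $a$ of $\mathbf Y_1$ has the law of row $a$ of $\sum_kf(k)\mathbf Z_k$. Each entry of either estimator is the inner product of one row from each of two independent factors, so the laws agree. ∎

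### A.2 Proof of Lemma 3.1, and moment bounds

Unbiasedness gives $\mathrm{MSE}_{l,m}=\operatorname{tr}\mathbb E[\widehat{\mathbf K}\widehat{\mathbf K}^\top]-\|\mathbf K\|_F^2$. Integrating out $\boldsymbol\Phi_{2l},\boldsymbol\Phi_{2l-1},\dots,\boldsymbol\Phi_1$ in this order applies $\mathcal T'$ and $\mathcal T$ alternately to $\mathbf I$. ∎

We record some bounds for later use. Summing over paths gives

$$\mathbb E\,\mathbf Z_k(a,b)^2=\mathbf B^k(a,b)/\tau(k). \tag{3}$$

For a random matrix $\boldsymbol\Delta$, define the seminorms

$$v_{\rm row}(\boldsymbol\Delta)=\|\mathbb E\boldsymbol\Delta\boldsymbol\Delta^\top\|^{1/2},\qquad v_{\rm col}(\boldsymbol\Delta)=\|\mathbb E\boldsymbol\Delta^\top\boldsymbol\Delta\|^{1/2}.$$

Take $\boldsymbol\Delta=\mathbf Z_k-\mathbf W^k$. Its rows are independent and centred, so $\mathbb E\boldsymbol\Delta\boldsymbol\Delta^\top$ is diagonal. Moreover, $\mathbb E\boldsymbol\Delta^\top\boldsymbol\Delta\preceq\mathbb E\mathbf Z_k^\top\mathbf Z_k$, and the latter is diagonal because each row of $\mathbf Z_k$ has at most one nonzero entry. By (3),

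$$v_{\rm row}(\mathbf Z_k-\mathbf W^k)^2\le\max_a\sum_b\frac{\mathbf B^k(a,b)}{\tau(k)},\qquad v_{\rm col}(\mathbf Z_k-\mathbf W^k)^2\le\max_b\sum_a\frac{\mathbf B^k(a,b)}{\tau(k)}. \tag{4}$$

Averaging $m$ independent centred copies divides both squared seminorms by $m$.

### A.3 Proof of Theorem 3.2

Let $o$ be the centre and $x=\lambda/(2l)$, so that $f(k)=x^k/k!$. For every leaf $v$ we have $\mathbf B(o,v)=1$ and $\mathbf B(v,o)=1/d$.

*Lower bound.* All feature entries are nonnegative, so

$$\widehat{\mathbf K}(o,o)\ge\prod_{i=1}^l\ \sum_{v\text{ leaf}}\boldsymbol\Phi_{2i-1}(o,v)\,\boldsymbol\Phi_{2i}(o,v).$$

Keeping only first steps and dropping cross terms, (3) gives $\mathbb E\boldsymbol\Phi(o,v)^2\ge x^2/(mq)$. The $l$ factors above are independent, and each has second moment at least $dx^4/(mq)^2$. Since $\mathbf K(o,o)=\cosh\lambda$, the variance of this single entry gives the lower bound.

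*Upper bound.* The columns of $\mathbf B$, and hence of every $\mathbf B^k$, sum to $1$. The row sums of $\mathbf B^k$ are at most $d$, because $\mathbf B\mathbf 1\le d\mathbf 1$ and $\mathbf B^2\mathbf 1=\mathbf 1$. By (4) and the triangle inequality, $\boldsymbol\Phi-\mathbb E\boldsymbol\Phi$ has $v_{\rm col}\le e^{x/\sqrt q}$ and $v_{\rm row}\le\sqrt d\,e^{x/\sqrt q}$. Also $\|\mathbb E\boldsymbol\Phi\|=e^x$. With $A=2e^{2x/\sqrt q}$, we obtain

$$\mathcal T'(\mathbf I)\preceq A\,\mathbf I,\qquad\mathcal T(\mathbf I)\preceq Ad\,\mathbf I .$$

Both maps preserve the semidefinite order. Thus $\mathbf M=\mathcal T'(\mathcal T\mathcal T')^{l-1}(\mathbf I)$ satisfies $0\preceq\mathbf M\preceq A^{2l-1}d^{l-1}\mathbf I$. By Lemma 3.1,

$$\mathrm{MSE}_{l,m}\le\operatorname{tr}\mathcal T(\mathbf M)=\operatorname{tr}[\mathcal T'(\mathbf I)\mathbf M]\le(d+1)A^{2l}d^{l-1}\le2e^{2\lambda/\sqrt q}(4d)^l.\qquad∎$$

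### A.4 Proof of Theorem 3.3

We express the MSE as an analytic function of $t=1/(2l)$, bound that function on a complex disc, and apply Cauchy's estimate.

Let $\|\cdot\|_{(\nu)}$ be the Schatten $\nu$-norm on complex $N\times N$ matrices. For a linear map $\mathcal P$ on these matrices, define

$$[\mathcal P]=\max\big(\|\mathcal P\|_{(1)\to(1)},\ \|\mathcal P\|_{(\infty)\to(\infty)}\big),\qquad[\mathcal P]_*=\|\mathcal P\|_{(\infty)\to(1)} .$$

The norm $[\cdot]$ is submultiplicative, and $[\mathcal A\mathcal P\mathcal B]_*\le[\mathcal A][\mathcal P]_*[\mathcal B]$. We use two standard facts (Simon, 2005, Ch. 2):

- *Hölder's inequality:* $\|\mathbf A_1\mathbf A_2\|_{(\nu)}\le\|\mathbf A_1\|_{(\nu_1)}\|\mathbf A_2\|_{(\nu_2)}$ when $1/\nu=1/\nu_1+1/\nu_2\le1$.
- *Interpolation:* $\|\mathcal P\|_{(\nu)\to(\nu)}\le[\mathcal P]$ for $1\le\nu\le\infty$.

Put $\mathcal L(\mathbf A)=\mathbf U\mathbf A+\mathbf A\mathbf U$, so that $e^{s\mathcal L}(\mathbf A)=\mathbf K^s\mathbf A\mathbf K^s$. By Cauchy–Schwarz, every row sum of $\mathbf W$ is at most $\beta$. Hence $\|\mathbf W\|\le\beta$, $\|\mathbf U\|\le\sigma$ and $[\mathcal L]\le2\sigma$.

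Let $\boldsymbol\Pi$ be the spectral projector of $\mathbf U$ onto its eigenvalues above $1$, and set $\kappa=\operatorname{tr}(\mathbf K^2\boldsymbol\Pi)$.

**Lemma A.1.** *Let $r\ge1$, let $s_0,\dots,s_r\ge0$ sum to $1$, and put*
$$\Theta=\operatorname{tr}\big[e^{s_0\mathcal L}\mathcal P_1e^{s_1\mathcal L}\cdots\mathcal P_re^{s_r\mathcal L}(\mathbf I)\big].$$
*Then*
$$|\Theta|\le\|\mathbf K\|_F^2\prod_{i\ge1}[\mathcal P_i], \tag{5}$$
$$|\Theta|\le e^2\big(4^{r+1}\kappa\,[\mathcal P_1]+[\mathcal P_1]_*\big)\prod_{i\ge2}[\mathcal P_i]. \tag{6}$$

*Proof.* By continuity, assume that all $s_i>0$. Start from $\|\mathbf I\|_{(\infty)}=1$ and apply the maps in turn. By Hölder's inequality, $e^{s\mathcal L}$ raises the reciprocal Schatten index by $s$, at a multiplicative cost of $\|\mathbf K^s\|_{(2/s)}^2=\|\mathbf K\|_F^{2s}$. Each $\mathcal P_i$ keeps the index, at cost $[\mathcal P_i]$. The final index is $1$, which proves (5).

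For (6), split each of the $2(r+1)$ factors $\mathbf K^{s_i}$ into a high part $\mathbf K^{s_i}\boldsymbol\Pi$ and a low part $\mathbf K^{s_i}(\mathbf I-\boldsymbol\Pi)$. This gives $4^{r+1}$ terms. In each term, the spectral norms of the low parts multiply to at most $e^2$.

In the term with no high part, we pass from index $\infty$ to index $1$ at $\mathcal P_1$, at cost $[\mathcal P_1]_*$. In any other term, let $\theta\in(0,2]$ be the sum of the exponents of the high parts, and measure $\mathbf K^{s_i}\boldsymbol\Pi$ with index $\theta/s_i$. The reciprocal indices sum to $1$, and these norms multiply to $\operatorname{tr}(\mathbf K^\theta\boldsymbol\Pi)\le\kappa$. ∎

**Step 1: expansion of one factor.** Let $\boldsymbol\Delta_r=\boldsymbol\Psi_r-\mathbf U^r/r!$, which is centred. Row and column sums of $\mathbf B^k$ are at most $\beta^{2k}$. So (4) gives $v_{\rm row}(\boldsymbol\Delta_r),v_{\rm col}(\boldsymbol\Delta_r)\le\sigma^r$.

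The modulation function is the coefficient sequence of $e^{tu}$. For $t\sigma<1$, a one-walk feature matrix therefore equals $e^{t\mathbf U}+\sum_{r\ge1}t^r\boldsymbol\Delta_r$, with convergence in $L^2$. It follows that

$$\mathcal T=e^{t\mathcal L}+\mathcal C_t,\qquad\mathcal T'=e^{t\mathcal L}+\mathcal C'_t,$$

where, for complex $z$ with $|z|\sigma<1$,

$$\mathcal C_z(\mathbf A)=\frac1m\sum_{r,r'\ge1}z^{r+r'}\,\mathbb E[\boldsymbol\Delta_r\mathbf A\boldsymbol\Delta_{r'}^\top],\qquad\mathcal C'_z(\mathbf A)=\frac1m\sum_{r,r'\ge1}z^{r+r'}\,\mathbb E[\boldsymbol\Delta_r^\top\mathbf A\boldsymbol\Delta_{r'}].$$

For unit vectors $x,y$, Cauchy–Schwarz gives

$$\big|x^*\,\mathbb E[\boldsymbol\Delta_r\mathbf A\boldsymbol\Delta_{r'}^\top]\,y\big|\le\|\mathbf A\|\,v_{\rm row}(\boldsymbol\Delta_r)\,v_{\rm row}(\boldsymbol\Delta_{r'}).$$

The transposed map obeys the same bound with $v_{\rm col}$. The two maps are adjoint, so duality gives the trace-norm bounds. Hence

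$$[\mathcal C_z],\ [\mathcal C'_z]\ \le\ \frac{|z|^2\sigma^2}{m(1-|z|\sigma)^2}. \tag{7}$$

**Step 2: proof of (a).** Here $t\sigma\le1/4$. Write $\mathcal T=e^{t\mathcal L}(\mathrm{Id}+e^{-t\mathcal L}\mathcal C_t)$, and likewise for $\mathcal T'$. By (7),

$$[e^{-t\mathcal L}\mathcal C_t],\ [e^{-t\mathcal L}\mathcal C'_t]\le\tfrac{16}9e^{1/2}\,t^2\sigma^2/m\le3t^2\sigma^2/m .$$

Expand the $2l$ factors in Lemma 3.1. The term without any $\mathcal C_t$ or $\mathcal C'_t$ cancels $\|\mathbf K\|_F^2$. Bound (5) applies to all other terms, because $2lt=1$. Thus

$$\mathrm{MSE}_{l,m}\le\big((1+3t^2\sigma^2/m)^{2l}-1\big)\|\mathbf K\|_F^2\le\big(e^{3\sigma^2/(2lm)}-1\big)\|\mathbf K\|_F^2 .$$

**Step 3: analytic interpolation.** Let $R=1/\big(20(\sigma+\sigma^2/m)\big)$ and $|z|\le R$. Define

$$\mathcal X_z=e^{2z\mathcal L}-\mathrm{Id},\qquad\mathcal N_z=e^{z\mathcal L}\mathcal C'_z+\mathcal C_ze^{z\mathcal L}+\mathcal C_z\mathcal C'_z .$$

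At $z=t$ we have $\mathcal T\mathcal T'=\mathrm{Id}+\mathcal X_t+\mathcal N_t$. Since $|z|\sigma\le1/20$, (7) yields

$$[\mathcal N_z]\le\frac{2e^{0.1}+0.003}{0.95^2}\cdot\frac{|z|^2\sigma^2}m\le\frac{2.5|z|^2\sigma^2}m,\qquad[\mathcal X_z]+[\mathcal N_z]\le e^{0.2}-1+\frac{2.5}{400}<\frac14 .$$

The logarithm series therefore converges at $\mathrm{Id}+\mathcal X_z$ and at $\mathrm{Id}+\mathcal X_z+\mathcal N_z$, and $\log(\mathrm{Id}+\mathcal X_z)=2z\mathcal L$. Define $\mathcal P_z$ by

$$2z\,\mathcal P_z=\log(\mathrm{Id}+\mathcal X_z+\mathcal N_z)-2z\mathcal L=\sum_{j\ge1}\frac{(-1)^{j-1}}j\sum_{i=0}^{j-1}(\mathcal X_z+\mathcal N_z)^i\,\mathcal N_z\,\mathcal X_z^{\,j-1-i}. \tag{8}$$

The right side has norm at most $\frac43[\mathcal N_z]$. So $\mathcal P_z$ is analytic on the disc, and

$$[\mathcal P_z]\le\delta:=2|z|\sigma^2/m\le0.1 .$$

For $t=1/(2l)\le R$, (8) gives $(\mathcal T\mathcal T')^l=e^{\mathcal L+\mathcal P_t}$. Hence $\mathrm{MSE}_{l,m}=G(t)$, where

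$$G(z)=\operatorname{tr}\big[e^{\mathcal L+\mathcal P_z}(\mathbf I)\big]-\|\mathbf K\|_F^2=\sum_{r\ge1}\int\operatorname{tr}\big[e^{s_0\mathcal L}\mathcal P_z\cdots\mathcal P_ze^{s_r\mathcal L}(\mathbf I)\big]\,ds . \tag{9}$$

This is the Dyson expansion. The $r$-th integral runs over the simplex $s_i\ge0$, $\sum_is_i=1$, which has volume $1/r!$.

By (8), $\mathcal P_z(\mathbf A)=\frac z{2m}\mathbb E[\boldsymbol\Delta_1\mathbf A\boldsymbol\Delta_1^\top+\boldsymbol\Delta_1^\top\mathbf A\boldsymbol\Delta_1]+O(z^2)$. In the $r=1$ integral, each of the two expectations contributes $V$. So the function $\gamma(z)=mG(z)/z$ is analytic, is real on the real axis, and has $\gamma(0)=V$.

Applying (5) in (9) gives $|G(z)|\le(e^\delta-1)\|\mathbf K\|_F^2\le1.06\,\delta\,\|\mathbf K\|_F^2$. Consequently,

$$|\gamma(z)|\le\chi V\qquad\text{for }|z|\le R. \tag{10}$$

**Step 4: proof of (b).** Taking $z=0$ in (10) shows that $\chi\ge1$. Cauchy's estimate gives $|\gamma'(t)|\le2\chi V/R$ on $[0,R/2]$. For $0<t\le\varepsilon R/(4\chi)$ we conclude that

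$$|\gamma(t)-V|\le\frac{\varepsilon V}2,\qquad|t\gamma'(t)|\le\frac{\varepsilon V}2,\qquad\Big|\frac{d\log\gamma}{d\log t}\Big|\le\varepsilon .$$

This range of $t$ is exactly $l\ge l_0/\varepsilon$. Since $2lm\,\mathrm{MSE}_{l,m}=\gamma(1/(2l))$, the first claim follows. Integrating the last inequality from $1/(2l')$ to $1/(2l)$ gives the ratio bounds.

It remains to check the criterion for $V>0$. If a random vector $\xi$ vanishes with probability at least $1-\tau(1)$, then Cauchy–Schwarz gives $\|\mathbb E\xi\|^2\le\tau(1)\,\mathbb E\|\xi\|^2$. Equivalently,

$$\mathbb E\|\xi-\mathbb E\xi\|^2\ge(1-\tau(1))\,\mathbb E\|\xi\|^2 . \tag{11}$$

A row of $\boldsymbol\Psi_1$ vanishes when its walk has length $0$. So $\boldsymbol\Delta_1$ is not almost surely zero if $\tau(1)<1$ and $\mathbf U\ne0$. As $\mathbf K$ is positive definite, $V>0$.

**Step 5: proof of (c).** Step 4 used $\chi$ only through (10), so it suffices to prove (10) with the new value.

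Let $\eta^2=\mathbb E\|\boldsymbol\Psi_1\|_F^2$. For $r\ge2$,

$$\boldsymbol\Psi_r=\frac1r\sum_jc_j^{(r-1)}\sum_kc_k\mathbf Z_{j+k}.$$

Standard termination is memoryless, so a walk that survives $j$ steps continues as a fresh walk. With (3), this gives

$$\mathbb E\Big\|\sum_kc_k\mathbf Z_{j+k}\Big\|_F^2=\sum_{a,v}q^{-j}\,\mathbf B^j(a,v)\,\mathbb E\|\boldsymbol\Psi_1(v,\cdot)\|^2\le q^{-j}\beta^{2j}\eta^2 .$$

By the triangle inequality, $\mathbb E\|\boldsymbol\Delta_r\|_F^2\le\eta^2\sigma^{2r-2}$ for all $r\ge1$. Hölder's inequality then yields

$$[\mathcal C_z]_*,\ [\mathcal C'_z]_*\le\frac{|z|^2\eta^2}{m(1-|z|\sigma)^2}.$$

Repeating the estimates of Step 3 with one factor measured in $[\cdot]_*$ gives $[\mathcal P_z]_*\le2|z|\eta^2/m$. Now apply (6) in (9). Since $\delta\le0.1$, we have $e^{4\delta}-1\le5\delta$, and so

$$|G(z)|\le e^2\Big(4\kappa(e^{4\delta}-1)+1.06\,[\mathcal P_z]_*\Big)\le\frac{|z|}m\big(296\,\sigma^2\kappa+16\,\eta^2\big). \tag{12}$$

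Next we bound $V$ from below. Since $c_k\ge0$, we have $\boldsymbol\Psi_1\ge0$ and $\mathbf K^s\ge\mathbf I$ entrywise for $s\ge0$. Independence of the rows and (11) give

$$V=\int_0^1\sum_a\mathbf K^{2s}(a,a)\,\mathbb E\|\boldsymbol\Delta_1(a,\cdot)\mathbf K^{1-s}\|^2\,ds\ \ge\ p\int_0^1\mathbb E\|\boldsymbol\Psi_1\mathbf K^s\|_F^2\,ds .$$

By nonnegativity, the right side is at least $p\eta^2$. By Jensen's inequality, it is also at least

$$p\int_0^1\|\mathbf U\mathbf K^s\|_F^2\,ds=\frac p2\sum_i\mu_i(e^{2\mu_i}-1)\ge\frac p2(1-e^{-2})\kappa\ge0.43\,p\kappa .$$

Here $\mu_i$ are the eigenvalues of $\mathbf U$, and every summand is nonnegative. Substituting both bounds into (12) gives $|\gamma(z)|\le(689\sigma^2+16)V/p\le700(1+\sigma^2)V/p$. ∎

### A.5 Proof of Theorem 3.4

**Step 1: degree $l+1$ is a conditional expectation of degree $l$.** Draw $l+1$ strands, with lengths $X_j$, counts $n_k$ and layer averages $\bar{\mathbf S}_k$. Let $\mathcal F$ be the $\sigma$-field generated by the lengths and the layer averages. Let $\mathbf Y^{-j}$ be the copy of $\mathbf Y_l$ built from all strands except the $j$-th.

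Given the lengths, the layers are independent and the matrices within a layer are i.i.d. Given $\mathcal F$, the layers are therefore still independent, and by symmetry each matrix in layer $k$ has conditional mean $\bar{\mathbf S}_k$. Hence

$$\mathbb E[\mathbf Y^{-j}\mid\mathcal F]=\sum_{k:\ n_k\ge1}\frac{f(k)\big(n_k-\mathbb 1[X_j\ge k]\big)}{l\,\tau(k)}\ \bar{\mathbf S}_1\cdots\bar{\mathbf S}_k .$$

The average of $n_k-\mathbb 1[X_j\ge k]$ over $j$ is $ln_k/(l+1)$. Thus

$$\mathbf Y_{l+1}=\mathbb E\Big[\frac1{l+1}\sum_{j=1}^{l+1}\mathbf Y^{-j}\ \Big|\ \mathcal F\Big]. \tag{13}$$

By A.1 the matrix $\mathbf Y_1$ is square integrable, and by (13) so is every $\mathbf Y_l$.

**Step 2: proof of (b).** Let $J$ be an independent uniform index. Then $\mathbf Y^{-J}$ has the law of $\mathbf Y_l$, and (13) says that $\mathbf Y_{l+1}=\mathbb E[\mathbf Y^{-J}\mid\mathcal F]$. Use this coupling independently for each of the $2m$ copies in Algorithm 1. The estimator is bilinear in its two independent factors, so $\widetilde{\mathbf K}^{(l+1,m)}$ is a conditional expectation of a copy of $\widetilde{\mathbf K}^{(l,m)}$. Jensen's inequality proves (b).

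**Step 3: covariances.** Fix a linear functional on matrices, and let $y^{-j}$ be its centred value at $\mathbf Y^{-j}$. Each $y^{-j}$ is the same symmetric function of $l$ i.i.d. strands. Hoeffding's decomposition gives

$$y^{-j}=\sum_{\emptyset\ne A\subseteq\{1,\dots,l+1\}\setminus\{j\}}y_A,$$

where the terms $y_A$ are orthogonal and do not depend on $j$. Put $w_A=1-|A|/(l+1)$, which is at most $l/(l+1)$. Then

$$\operatorname{Var}\Big(\frac1{l+1}\sum_jy^{-j}\Big)=\sum_Aw_A^2\,\mathbb Ey_A^2\le\frac l{l+1}\sum_Aw_A\,\mathbb Ey_A^2=\frac l{l+1}\operatorname{Var}y^{-1}.$$

The last equality follows by averaging the equal variances $\operatorname{Var}y^{-j}$ over $j$.

The conditioning in (13) cannot increase variance. So the covariance matrix $\boldsymbol\Sigma_a^{(l)}$ of row $a$ of $\mathbf Y_l$ satisfies

$$(l+1)\,\boldsymbol\Sigma_a^{(l+1)}\preceq l\,\boldsymbol\Sigma_a^{(l)} . \tag{14}$$

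This argument applies to any modulation function for which $\mathbf Y_1$ is square integrable.

**Step 4: proof of (a).** Let $h_a$ be row $a$ of $\mathbf H=\mathbb E\mathbf Y_l$, written as a column, and let $\boldsymbol\Gamma_a=l\boldsymbol\Sigma_a^{(l)}$. Entry $(a,b)$ of the estimator is the inner product of two independent vectors. Their means are $h_a,h_b$, and their covariances are $\boldsymbol\Gamma_a/(lm),\boldsymbol\Gamma_b/(lm)$. Therefore

$$lm\operatorname{Var}\widetilde{\mathbf K}^{(l,m)}(a,b)=h_b^\top\boldsymbol\Gamma_ah_b+h_a^\top\boldsymbol\Gamma_bh_a+\frac{\operatorname{tr}(\boldsymbol\Gamma_a\boldsymbol\Gamma_b)}{lm}. \tag{15}$$

By (14), none of the three terms increases when $l$ and $lm$ are raised. This proves (a).

To obtain (2), sum over entries and use Lemma 2.1. The chain comes from comparing $(l,m)$ with $(l+1,m)$. The final inequality comes from comparing $(1,lm)$ with $(l,m)$. ∎

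### A.6 Proof of Proposition 4.1

Here $\mathbf W$ is symmetric and stochastic, and every row and column of $\mathbf B$ sums to $5/4$. Also $e^{2\lambda}\le\|\mathbf K\|_F^2\le4e^{2\lambda}$. Put $\mu=\lambda/2$, $f(k)=\mu^k/k!$ and $\mathbf H=e^{\mu\mathbf W}$.

*Part 1.* Let $\xi$ be a row sum of $\sum_kf(k)\mathbf Z_k$. Its law is the same for all rows, and $\mathbb E\xi=e^\mu$. Conditioning on $\boldsymbol\Phi_1$ and testing against the unit vector $\mathbf 1/2$ gives

$$\mathrm{MSE}_{1,m}\ge\mathbb E\|(\boldsymbol\Phi_1-\mathbf H)\mathbf H\mathbf 1/2\|^2=e^\lambda\operatorname{Var}(\xi)/m .$$

Let $y=\mu\sqrt5/2$. By nonnegativity, (3) and the bound $\binom{2k}k\ge4^k/(2k+1)$,

$$\tau(1)\,\mathbb E\xi^2\ge\sum_{k\ge1}\frac{y^{2k}}{(k!)^2}\ge\frac{\sinh2y}{2y}-1 .$$

Since $n\ge m\tau(1)$, for large $\lambda$ the relative MSE is at least

$$\frac{e^{-\lambda}}{4n}\Big(\frac{\sinh2y}{2y}-1-e^\lambda\Big).$$

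The claim follows because $2y>1.11\lambda$.

*Part 2.* Here $n=l$ and $\sigma^2=5\lambda^2/2$. For $\lambda\ge1$ we have $l\ge2\sigma$ and $3\sigma^2/(2l)\le1$. Theorem 3.3(a) bounds the relative MSE by $7.5\lambda^2/n$.

*Part 3.* For $k\le L$ we have $n_k=l$. Let $\delta_k=\mathbb E\|e_a^\top(\bar{\mathbf S}_1\cdots\bar{\mathbf S}_k-\mathbf W^k)\|^2$. The rows of $\bar{\mathbf S}_k-\mathbf W$ are independent and centred, each with mean squared norm at most $5/(4l)$. As $\|\mathbf W\|=1$,

$$\delta_k\le\delta_{k-1}+\frac5{4l}(1+\delta_{k-1}),\qquad\text{so}\qquad\delta_k\le e^{5L/(4l)}-1\le\frac{5L}{2l}.$$

The terms with $k\le L$ in row $a$ of $\mathbf Y_l$ therefore have total $L^2$ deviation at most $e^\mu\sqrt{5L/(2l)}$.

For the remaining terms, apply (14) to the modulation function $f(k)\mathbb 1[k>L]$, and then use (3). Their $L^2$ deviation is at most

$$l^{-1/2}\sum_{k>L}f(k)\,(5/4)^{k/2}\,2^{(k-L)/2}\le l^{-1/2}e^{\mu(\sqrt{5/2}-\log2)}\le l^{-1/2}e^\mu .$$

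Hence $\operatorname{tr}\boldsymbol\Sigma_a^{(l)}\le7Le^\lambda/l$ for each of the four nodes. Summing (15) over all entries gives

$$\widetilde{\mathrm{MSE}}_{l,1}\le e^{2\lambda}\big(56L/l+784L^2/l^2\big).$$

Since $l\ge2L$ and $n=l(L+1)$, the relative MSE is $O(\lambda^2/n)$. ∎
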